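# Resilient Averaging on $r$-Robust Networks Is Intractable for Every Fixed $r$ unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are tested for $r$-robustness because $(2F+1)$-robustness lets the honest agents reach consensus when each has at most $F$ malicious neighbors. In an undirected network, the same condition lets every honest agent learn every honest input in exponential time. We show that no constant margin of robustness makes this second guarantee efficient. Unless NP = RP, for no fixed $r$ can a polynomial-time algorithm estimate the mean of the honest binary inputs within a constant error below $1/2$ on all undirected $r$-robust networks. This holds for $F=1$, with at most $\sqrt n$ of the $n$ agents malicious. It covers randomized synchronous algorithms that know the topology but have no pre-distributed keys. Under the randomized exponential time hypothesis, polynomial time requires $r=\Omega(F\log n/\log\log n)$ for each fixed $F$. We also construct explicit $r$-robust networks of degree at most $3r$ on which averaging is at least as hard as factoring products of two primes, even for algorithms tailored to the network.

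## I. Introduction

Agents in a distributed system run consensus in order to pool what they know. When some agents are adversarial, the usual requirement is that the honest ones agree on a value in the range of their inputs. Estimation, voting and optimization need more: the result should reflect the data of most honest agents.

If the total number of faults is at most $F$, this stronger goal is well understood. Following the early work on Byzantine agreement [1], connectivity $2F+1$ was shown to permit reliable communication [2] and function calculation [3]. For large networks it is more natural to bound the faults in each neighborhood. Broadcast in that model was studied in [4], [5]. Pagourtzis, Panagiotakos and Sakavalas [6] give an exponential algorithm that succeeds whenever any algorithm does. They also prove that its decision rule is NP-hard to evaluate. That result does not exclude other algorithms on networks where broadcast is feasible.

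For consensus with locally bounded faults, the central notion is $r$-robustness [7], [8]. The W-MSR algorithm, which only sorts and averages, converges on every $(2F+1)$-robust network. However, local filtering is only guaranteed to end in the range of the honest inputs or minimizers [8], [9]. The efficient methods for broadcast and estimation in [7], [10] assume stronger graph conditions.

Deciding robustness is coNP-complete [11], which has led to integer programming methods [12] and to the approximate tester of Yi, Wang, He, Patterson and Johansson [13]. That tester accepts networks with a margin of robustness. Its authors also point out that computational limits change what an attacker can do. We ask the corresponding question for the honest agents. If a network is known to be robust with a wide margin, can computationally limited agents use it to aggregate their data?

This paper answers the question negatively, under standard complexity assumptions. We consider undirected synchronous networks without pre-distributed keys. The task is to estimate the mean of binary inputs within any fixed error below $1/2$.

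1. Unless NP = RP, no polynomial-time algorithm does this on all $r$-robust networks, for any fixed $r$, even when $F=1$.
2. Under the randomized exponential time hypothesis, the time needed for fixed $r$ and $F$ is $2^{n^{\Omega(F/r)}}$. For fixed $F$, polynomial time requires $r=\Omega(F\log n/\log\log n)$.
3. On certain explicit $r$-robust networks of bounded degree, any efficient algorithm yields small circuits for factoring products of two primes. The algorithm may use unlimited preprocessing of the topology.

In contrast, $(2F+1)$-robustness suffices for approximate consensus in polynomial time and for averaging in exponential time. We know of no earlier computational separation of these tasks on robust networks.

The proof runs the algorithm on a double cover of the network. Covers are a classical source of impossibility results [14], [15]. Here the task is possible, and the cover forces the agents to solve a hard instance of the search problem behind robustness testing. The main difficulty is to keep the network itself robust. For this we show that short lists of local assignments force a global solution, in the spirit of the combinatorial gap theorem of Barto and Kozik [16].

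*Outline.* Section II describes the model, and Section III states the problem. Section IV gives the construction, and Section V analyzes it. Section VI treats other tasks, isolated faults and limitations. The lemmas are proved in the appendix.

## II. Preliminaries

### A. Concepts and Notations

All graphs $G=(V,E)$ are simple and undirected, with $|V|=n$. The neighbor set of $v$ is $\mathcal N_v$. We write $\log$ for the base-2 logarithm and $\oplus$ for addition modulo 2.

**Definition 1** ([8]). A nonempty set $A\subseteq V$ is *$r$-reachable* if $|\mathcal N_v\setminus A|\ge r$ for some $v\in A$. The graph is *$r$-robust* if, among any two disjoint nonempty sets, at least one is $r$-reachable.

A *formula* $\phi$ is a conjunction of distinct clauses, each with at most three literals, in $\nu\ge2$ Boolean variables $z=(c,y)$. The variables $c$ are *public* and the variables $y$ are *private*. There may be no public variables. A *solution* is a satisfying assignment.

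**Definition 2.** A formula is *unambiguous* if no two of its solutions have the same public part.

### B. What $(2F+1)$-Robustness Provides

Agents exchange messages with their neighbors in synchronous rounds. Each knows $G$, $F$ and its own name, and may use private and shared random bits. No keys are distributed in advance. An agent's *view* consists of its input, its random bits and the messages it receives.

One attacker controls a fixed set $M$ of malicious agents. As in [7], [8], [13], $M$ is *$F$-locally bounded* if $|\mathcal N_v\cap M|\le F$ for every $v\notin M$.

We call an attack *non-equivocating* if each malicious agent sends its honest neighbors what one simulated copy of its program sends them. If the algorithm sends the same message to all neighbors, such an attack does too. It is therefore allowed in the malicious model of [8], [13].

The following elementary facts serve as a baseline. The second is the pair-cut argument of [5], [6].

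**Lemma 1.** Let $G$ be $(2F+1)$-robust, let $M$ be $F$-locally bounded, and let the inputs be binary.

1. In time polynomial in $n$ and $j$, the honest agents can reach values that differ by at most $2^{-j}$ and lie in the range of their inputs.
2. In time $2^{O(n\log n)}$, every honest agent can compute a vector in $\{0,1\}^V$ that agrees with the inputs of all honest agents.

Appendix B contains the proof.

## III. Problem Formulation

**Problem 1** (resilient averaging with error $\epsilon$). Each agent has an input in $\{0,1\}$. For every $F$-locally bounded set $M$ and every attack, each honest agent must output, with probability at least $2/3$, a number within $\epsilon+|M|/n$ of the mean of the honest inputs.

The term $|M|/n$ allows for malicious agents that lie about their own inputs. The outputs need not agree. By Lemma 1, error $\epsilon=0$ is attainable on every $(2F+1)$-robust graph. Error $\epsilon=1/2$ is attained without communication by outputting $1/2$. We ask whether any fixed $\epsilon<1/2$ is attainable efficiently.

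An algorithm *runs in time $T$* if each agent's program has length at most $T$ and halts within $T$ steps, whatever it receives. A round counts as at least one step. The programs may depend arbitrarily on $G$.

An algorithm is *uniform* if it is a single program that takes $G$, $F$ and the agent's name as arguments. By adding a clock, we may assume that a uniform algorithm obeys its time bound on all graphs.

## IV. Construction

### A. Outline of the Reduction

Each agent stands for a small partial Boolean function $g$ of $z$, called a table. The links express simple inferences between tables. An attacker who knows a solution $z=(c,y)$ corrupts the agents whose tables are undefined at $z$. It then simulates a second copy of the network, in which almost all inputs are flipped.

The real and simulated agents together form a double cover of $G$, which can be written down from $c$ alone. The honest agents and their twins form two disjoint sets in the cover, neither of which is $(F+1)$-reachable. This is the kind of pair that a robustness tester searches for.

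Which twin belongs to which set is determined by the bit $g(z)$. A correct averaging algorithm makes each twin announce its set, and so reveals $y$.

### B. From Rules to a Network

Fix integers $k\ge2$ and $F\ge1$, and put $r=kF$.

A *rule system* consists of finitely many tables and rules. Each table describes a partial function from $\{0,1\}^\nu$ to $\{0,1\}$. Each rule has a table $g$ as its *head*, a list of $k$ tables $g_1,\dots,g_k$ as its *targets*, and a *sign* $\sigma(c)\in\{0,1\}$. We write $g\to g'$ when all $k$ targets equal $g'$.

**Definition 3.** A family of tables is *closed* if, whenever it contains the head of a rule, it contains at least one target of that rule.

Rules whose head is also a target impose no condition, and we discard them.

The network of a rule system is built as follows.

- Each table $g$ has a *chain* $Q_g$. This is a sequence of at least three blocks of $r$ vertices, with consecutive blocks completely joined. A chain may end with one additional, smaller block.
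- Each rule has a *rule block* in the chain of its head. For each $i=1,\dots,k$, every vertex of this block is joined to $F$ vertices of $Q_{g_i}$, called *ports*. Each port has exactly one such edge.
- Only full blocks whose position is divisible by 3 are used in this way. A used block is either the rule block of one rule or contains exactly one port.

The maximum degree is at most $3r$. We write $g_v$ for the table whose chain contains $v$.

**Lemma 2.** If every two nonempty closed families intersect, then the network is $r$-robust.

Appendix C contains the proof.

### C. The Tables and the Rules

Identify each leaf of a binary decision tree with the set of assignments that reach it. This set is a subcube or is empty.

A *frame* is a triple $\Pi=(D_1,D_2,D_3)$ of decision trees with at most $30k$ internal nodes in total, where $D_3$ queries only public variables. A *cell* is a nonempty intersection of three leaves, one from each tree. The cells are subcubes and partition $\{0,1\}^\nu$.

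A *table* consists of a frame, a set of at most $8k$ *live* cells, and a bit for each live cell. It takes that value on each live cell and is undefined elsewhere. We write $g-\lambda$ for the table obtained by removing $\lambda$ from the live cells.

There are four kinds of rules.

- **R1 (extension).** $g\to g'$ with sign 0, whenever $g'$ extends $g$ as a partial function. The frames may differ.
- **R2 (clause).** $g\to g-\lambda$ with sign 0, whenever some clause of $\phi$ is false throughout the live cell $\lambda$.
- **R3 (public flip).** $g\to g'$, where $g'$ is obtained by flipping the bits of all live cells inside one leaf of $D_3$. The sign is 1 exactly when $c$ reaches that leaf.
- **R4 (drop).** If $g$ has at least $k$ live cells, let $\lambda_1,\dots,\lambda_k$ be the first $k$ in a fixed order. There is a rule with head $g$, targets $g-\lambda_1,\dots,g-\lambda_k$, and sign 0.

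There are at most $(30k+1)^3(4\nu)^{30k}$ frames, each with at most $(30k+1)^3$ cells. Hence there are $(k\nu)^{O(k)}$ tables and rules. Each rule can be recognized by comparing subcubes.

With the shortest possible chains, the network has $n_0\le F^3(k\nu)^{Ck/2}$ vertices, for an absolute integer constant $C$. Let $S$ be the chain of the constant table 0 on the frame with no queries. Given $n\ge F^6(k\nu)^{Ck}$, lengthen $S$ until there are $n$ vertices. Call the result $G(\phi,k,F,n)$. At most $n_0\le\sqrt n$ of its vertices lie outside $S$.

For each private variable $y_j$, consider the table whose only query is $y_j$, made in $D_1$, and whose value is $y_j$. Fix a vertex $t_j$ in the first block of its chain.

### D. The Decoding Algorithm

Given $c$, assign each edge $uv$ a sign $\sigma_{uv}$. Edges between consecutive blocks have sign 0, and the edges of a rule have its sign $\sigma(c)$. The *double cover* $\tilde G_c$ has vertex set $V\times\{0,1\}$. It joins $(u,a)$ to $(v,a\oplus\sigma_{uv})$ for every edge $uv$ and every bit $a$.

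In a *cover run* of an algorithm $\mathcal A$, vertex $(v,a)$ executes the program of $v$. For each $u\in\mathcal N_v$, it treats the adjacent copy of $u$ as $u$. Its input is $a$ if $v\in S$, and 0 otherwise. Private random bits are independent across all $2n$ vertices. No vertex is malicious.

**Algorithm 1:** Decode$(\mathcal A,G,c)$

1. Build $\tilde G_c$.
2. Simulate $\lceil18\ln(3\nu)\rceil$ independent cover runs of $\mathcal A$.
3. Set $\hat y_j=1$ if $(t_j,0)$ outputs more than $1/2$ in a majority of the runs, and $\hat y_j=0$ otherwise.
4. Return $\hat y$.

## V. Analysis of the Construction

The main theorem needs no complexity assumption.

**Theorem 1.** Let $\phi$ be an unambiguous formula in $\nu$ variables. Let $k\ge2$, $F\ge1$ and $n\ge F^6(k\nu)^{Ck}$. Then $G=G(\phi,k,F,n)$ has the following properties.

1. It can be constructed in time polynomial in $n$, and its maximum degree is at most $3kF$.
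2. It is $kF$-robust.
3. Suppose $\mathcal A$ solves Problem 1 on $G$ in time $T$ with $\epsilon<1/2-2/\sqrt n$. Then for every solution $(c,y)$, Decode$(\mathcal A,G,c)$ returns $y$ with probability at least $2/3$, in time polynomial in $n$ and $T$.

For item 3, it suffices that $\mathcal A$ withstand non-equivocating attacks by at most $\sqrt n$ agents that run in time polynomial in $n$ and $T$.

The proof rests on two lemmas, both proved in Appendix C.

*Robustness of the network.* Two disjoint closed families would produce two solutions with the same public part.

**Lemma 3.** If $\phi$ is unambiguous, then every two nonempty families that are closed under R1–R4 intersect.

*The attack.* Every solution turns a cover run into a legal execution on $G$.

**Lemma 4.** Let $z=(c,y)$ be a solution, and let $M_z$ be the union of the chains whose tables are undefined at $z$. Then $M_z$ is $F$-locally bounded and $|M_z|\le\sqrt n$.

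Let $\mathcal A$ be any algorithm running in time $T$. Give input $b$ to the agents in $S$ and input 0 to the other honest agents. There is a non-equivocating attack by $M_z$ under which the honest agents $v$ have the same joint distribution of views as the vertices $(v,b\oplus g_v(z))$ in a cover run. Given $z$ and $b$, the attack runs in time polynomial in $n$ and $T$.

*Proof of Theorem 1.* Item 1 follows from the construction. Item 2 follows from Lemmas 2 and 3.

For item 3, fix $j$ and apply Lemma 4 with $b=y_j$. The agent $t_j$ is honest, and its table has value $y_j$ at $z$. Its output is therefore distributed as the output of $(t_j,0)$ in a cover run.

The honest mean is within $1/\sqrt n$ of $y_j$, and $|M_z|/n\le1/\sqrt n$. So with probability at least $2/3$, this output is within $\epsilon+2/\sqrt n<1/2$ of $y_j$. By Hoeffding's inequality, $\hat y_j\ne y_j$ with probability at most $1/(3\nu)$. A union bound over $j$ completes the proof. ∎

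*Complexity.* Let (H) be the hypothesis that 3-SAT in $\ell$ variables has no randomized algorithm running in time $2^{O(\sqrt\ell)}$. It follows from the randomized form of the exponential time hypothesis [17]. Put $\alpha=1/(7C)$.

**Corollary 1.** Fix $\epsilon<1/2$ and $F\ge1$, and consider uniform algorithms for Problem 1.

1. Unless NP = RP, for no fixed $r$ does a polynomial-time algorithm work on all $r$-robust graphs.
2. Under (H), for no fixed $k\ge2$ does an algorithm with time $2^{O(n^{\alpha/k})}$ work on all $kF$-robust graphs.
3. Under (H), no polynomial-time algorithm works on all sufficiently large graphs that are $\lceil\alpha F\log n/\log\log n\rceil$-robust.

*Proof.* Given a 3-SAT instance in $\ell$ variables, apply Lemma 5 of Appendix A. This gives a formula $\phi$ with $\nu=O(\ell^2)$ variables, all of which we declare private. Run Decode on $G(\phi,k,F,n)$, and accept if the result satisfies $\phi$.

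An unsatisfiable instance is never accepted. For a satisfiable instance, $\phi$ has exactly one solution with probability $\Omega(1/\ell)$. In that event Theorem 1 applies, provided $\ell$ is large. So $O(\ell)$ repetitions decide the instance with one-sided error, in time polynomial in $n$ and $T$.

For item 1, take $k=\max\{r,2\}$ and $n=F^6(k\nu)^{Ck}$, which is polynomial in $\ell$.

For item 2, the same formula for $n$ gives $n^{\alpha/k}=O(\ell^{2/7})$, contradicting (H).

For item 3, take $n=2^{\lceil\sqrt\ell\rceil}$ and $k=\lceil\alpha\log n/\log\log n\rceil$. Then $k=(2\alpha+o(1))\sqrt\ell/\log\ell$, and $k\nu\le\ell^3$ for large $\ell$. Hence
$$\log\big(F^6(k\nu)^{Ck}\big)\le(6/7+o(1))\sqrt\ell\le\log n .$$
The construction applies, and the total time is $2^{O(\sqrt\ell)}$. ∎

The difficulty persists when the network is fixed and its robustness is known.

**Corollary 2.** Fix $\epsilon<1/2$, $k\ge2$ and $F\ge1$. There are $kF$-robust graphs $G_\ell$ of degree at most $3kF$, constructible in time polynomial in $\ell$, with the following property for large $\ell$. Any algorithm that solves Problem 1 on $G_\ell$ in time $T$, uniform or not, yields a randomized circuit of size polynomial in $\ell$ and $T$ that factors every $\ell$-bit product of two primes.

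*Proof.* By [18], one can construct in polynomial time a circuit that checks that $p\le q$ are primes and $pq=c$. Introduce a variable for each gate, and add clauses that force the gate values and force acceptance. Declare only the bits of $c$ public. Unique factorization makes the formula unambiguous. Apply Theorem 1 with $n=F^6(k\nu)^{Ck}$. The graph depends on $\ell$ but not on $c$. ∎

## VI. Discussion

### A. Other Tasks

The proof of Theorem 1 uses only that the output of $t_j$ reveals the common input of $S$. The same lower bounds therefore hold for majority voting, for broadcast from a trusted source in $S$, and for following trusted leaders in $S$. They also hold for approximating the minimizer of the sum of the honest costs $(\theta-x_v)^2$, where $x_v$ is the input of $v$.

Under an average-case assumption, nearly half of the network can be kept from learning the common input of the other half.

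**Corollary 3.** Suppose there is an injective function that is one-way against polynomial-size circuits. Fix $k\ge2$ and $F\ge1$. There are arbitrarily large $kF$-robust graphs with disjoint sets $S,R$, each of size $(1/2-o(1))n$, with the following property. Against every polynomial-time algorithm there is an efficient $F$-locally bounded attack, corrupting no agent of $S\cup R$, under which the pooled views of $R$ are computationally indistinguishable between the cases where $S$ holds all zeros and all ones.

*Proof.* Let $f$ be the function. As in Corollary 2, encode the circuit that computes $c=(f(s),\rho)$ and $y_1=\langle s,\rho\rangle\bmod2$ from $(s,\rho)$. Injectivity makes the formula unambiguous. Let $R$ be the chain of $t_1$, and divide the padding vertices evenly between $S$ and $R$. Lemmas 2–4 are unaffected.

The attacker chooses $s$ and $\rho$ uniformly at random. By Lemma 4, the views of $R$ can be sampled efficiently from $(c,b\oplus y_1)$. By Lemma 6, the distributions of this pair for $b=0$ and $b=1$ are computationally indistinguishable. ∎

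### B. Isolated Faults

The set $M_z$ contains whole chains. This is allowed in [7], [8], [13], where only honest neighborhoods are constrained. The broadcast literature [4]–[6] bounds the faults in every neighborhood. Hardness for every fixed $r$ survives this restriction, provided faulty agents may equivocate.

**Theorem 2.** Fix $r$ and $\epsilon<1/2$. Unless NP = RP, no uniform polynomial-time algorithm solves Problem 1 on all $r$-robust graphs, even if every vertex, honest or not, has at most one faulty neighbor. Here a faulty agent may send different messages to different neighbors.

Appendix D contains the proof.

### C. Limitations of the Results

The networks are specially constructed, so the results do not preclude efficient averaging on particular families of robust graphs. They do not address the dense regime $r=\Omega(n)$, where the tester of [13] is most useful.

The attack simulates copies of honest agents, so it does not apply when signature keys have been distributed in advance. Items 2 and 3 of Corollary 1, and Corollaries 2 and 3, are proved only for the fault model of Section II. We prove no matching upper bound.

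## VII. Conclusion and Future Work

A certificate of $(2F+1)$-robustness guarantees that agreement is efficient and that averaging is possible. Unless NP = RP, no constant margin of robustness turns the second guarantee into a polynomial-time one. Natural next steps are to remove the $\log\log n$ factor from Corollary 1, and to prove a nearly logarithmic bound for isolated faults.

## Appendix

### A. Cited Results

**Lemma 5** (Valiant and Vazirani [19]). A randomized polynomial-time procedure maps a 3-SAT instance in $\ell$ variables to a formula in $O(\ell^2)$ variables. If the instance is unsatisfiable, so is the formula. Otherwise the formula has exactly one solution with probability $\Omega(1/\ell)$.

The variable count comes from encoding $O(\ell)$ random parity constraints by their partial sums.

**Lemma 6** (Goldreich and Levin [20]). Let $f$ be one-way against polynomial-size circuits, and let $s,\rho\in\{0,1\}^\ell$ be uniform. Then $(f(s),\rho,\langle s,\rho\rangle\bmod 2)$ is computationally indistinguishable from $(f(s),\rho,u)$, where $u$ is an independent uniform bit.

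The next result is used only for Theorem 2.

**Lemma 7** (Barto and Kozik [16]). For all $k\ge2$ and $m\ge1$ there are integers $w_1\ge\dots\ge w_k\ge m$ such that the following holds for $\nu\ge w_1$ Boolean variables. For each $i$ and each set $U$ of $w_i$ variables, let $I_i(U)$ be a nonempty list of at most $k$ assignments to $U$.

Suppose that for all nested sets $U_1\supseteq\dots\supseteq U_k$ with $|U_i|=w_i$, there are $i<j$ such that some member of $I_i(U_i)$ restricts to a member of $I_j(U_j)$. Then there are an index $i$ and an assignment $z\in\{0,1\}^\nu$ such that every set $Y$ of $m$ variables lies in some $U$ for which a member of $I_i(U)$ agrees with $z$ on $Y$.

### B. Proofs from Section II

*Proof of Lemma 1.* For item 1, suppose the honest values $x_v$ lie in $[a,b]$. Each agent sets $h_v=l_v=x_v$ and exchanges these two numbers for $n$ rounds. In each round it raises $h_v$ to the $(F+1)$-th largest $h$-value received, if that is larger. It lowers $l_v$ symmetrically. All honest values stay in $[a,b]$.

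Suppose that at the end $\min h_v<\theta<\max l_v$ over honest agents. Throughout the $n$ rounds, the honest sets $\{v:h_v<\theta\}$ and $\{v:l_v>\theta\}$ are then nonempty and disjoint, and they never grow. In each round one of them is $(2F+1)$-reachable. Some member of that set has $F+1$ honest neighbors outside it, and so leaves it. This cannot happen $n$ times.

Hence some $\theta$ satisfies $l_v\le\theta\le h_v$ for every honest $v$. The new values $(l_v+h_v)/2$ lie in an interval of length $(b-a)/2$. Repeat this phase $j$ times, replacing missing or overlong messages by 0.

For item 2, relay every input along every simple path. For each source $s$, a receiver $t$ searches for a bit $b'$ and an $F$-locally bounded set $M'$ avoiding $s$ and $t$, such that every $s$–$t$ path avoiding $M'$ delivered $b'$. It records $b'$, or 0 if there is no such pair.

If $s$ is honest, the pair $(x_s,M)$ qualifies. For any qualifying $M'$, the graph $G-(M\cup M')$ is connected, because none of its components is $(2F+1)$-reachable in $G$. So some $s$–$t$ path avoids both sets, and $b'=x_s$. ∎

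### C. Proofs from Sections IV and V

*Proof of Lemma 2.* Let $A$ be nonempty and not $r$-reachable. If $v\in A$, then $A$ meets each full block adjacent to the block of $v$, since otherwise $v$ would have $r$ neighbors outside $A$. So if $A$ meets a chain, it meets every full block of that chain.

A vertex of $A$ in a rule block has $r$ port neighbors, and one of them must lie in $A$. Thus the family $\{g:A\cap Q_g\ne\varnothing\}$ is nonempty and closed.

Let $B$ be another nonempty set that is not $r$-reachable. By hypothesis, $A$ and $B$ meet a common chain, so both contain a vertex of its second block. Each therefore contains at least $r+1$ of the $2r$ vertices in the first and third blocks. Hence $A\cap B\ne\varnothing$. ∎

*Proof of Lemma 3.* Suppose $\mathcal H$ and $\mathcal H'$ are nonempty, closed and disjoint.

Call a member $g$ of either family *minimal* if no $g-\lambda$, with $\lambda$ live, belongs to that family. Every member can be pruned to a minimal one. By R4, a minimal table has fewer than $k$ live cells. It has at least one, since otherwise R1 would put every table in its family.

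**Step 1: Refining a minimal table.** A *move* turns a frame $\Pi$ into a frame $\Pi^+$ by replacing one leaf of one tree with a tree of depth at most 3. It adds at most 7 internal nodes and splits each cell into at most 8 *pieces*.

Let $g$ be minimal on $\Pi$. Rewritten on $\Pi^+$, it has fewer than $8k$ live cells, and it stays in its family by R1. Any minimal table obtained by pruning it is called a *successor* of $g$.

Every successor keeps at least one piece of each live cell $\lambda$ of $g$. Otherwise $g-\lambda$ would extend the successor, and R1 would contradict the minimality of $g$.

**Step 2: A common frame.** Any $j\ge1$ cells of a frame can be separated by a decision tree with $j$ leaves, each containing one of the cells. Indeed, if $j\ge2$, some $D_i$ places them in at least two leaves. Consider the variable at the lowest common ancestor of those leaves. It is constant on each of the $j$ cells and takes both values among them. Query it and recurse.

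Apply this to the live cells of a minimal member of $\mathcal H$. By R1, $\mathcal H$ has a member on a frame $(D_1,\bullet,\bullet)$, where $D_1$ has fewer than $k$ leaves and $\bullet$ is the one-leaf tree. Likewise, $\mathcal H'$ has a member on a frame $(\bullet,D_2,\bullet)$, where $D_2$ has fewer than $k$ leaves.

Prune both members. In each frame, grow the missing tree one node at a time, passing to successors. This gives minimal tables $g\in\mathcal H$ and $g'\in\mathcal H'$ on a common frame with at most $2k$ internal nodes.

**Step 3: Stabilization.** For such a pair, let $U$ be the set of cells that are live in $g$ or in $g'$. Define
$$\Phi=|U|+\#\{\text{leaves of }D_3\text{ that contain a cell of }U\}\le4k-4 .$$
By Step 1, neither term decreases when we make a move and replace both tables by successors.

As long as some move and some pair of successors increase $\Phi$, make that replacement. This happens at most $4k-4$ times. The frame therefore never has more than $2k+7(4k-4)=30k-28$ internal nodes, so there is always room for one more move.

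Let $g,g'$ and $\Pi$ now denote the final tables and frame. Call a cell *shared* if it is live in both tables.

Fix a shared cell $\lambda$ and a move to $\Pi^+$. Every successor of $g$ keeps a piece of $\lambda$, and so does every successor of $g'$. Since $|U|$ cannot increase, any pair of successors keeps exactly one piece between them. Hence all successors of both tables keep the same single piece, which we denote by $\lambda[\Pi^+]$.

**Step 4: A shared cell defines an assignment.** For a variable $\xi$, let $\Pi_\xi$ be obtained by querying $\xi$ at the leaf of $D_1$ that contains $\lambda$. Define $z^\lambda_\xi$ as the value of $\xi$ on $\lambda[\Pi_\xi]$. We claim that
$$z^\lambda\in\lambda[\Pi^+]\quad\text{for every move from }\Pi\text{ to }\Pi^+. \tag{1}$$

Suppose $\xi$ has the constant value $a$ on $\lambda[\Pi^+]$. Rewrite $g$ on $\Pi_\xi$, and remove the piece of $\lambda$ on which $\xi\ne a$, if there is one. The resulting table extends every successor of $g$ on $\Pi^+$, so it lies in $\mathcal H$.

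Pruning it gives a successor of $g$ on $\Pi_\xi$ whose piece of $\lambda$ has $\xi=a$. Hence $z^\lambda_\xi=a$. Since $\lambda[\Pi^+]$ is a subcube, (1) follows. In particular, $z^\lambda\in\lambda$.

**Step 5: The assignment is a solution.** Given a clause, make the move that queries all its variables at the leaf of $D_1$ containing $\lambda$. If $z^\lambda$ falsified the clause, then by (1) the clause would be false throughout $\lambda[\Pi^+]$. Rule R2 would then remove this cell from a successor of $g$, contradicting its minimality.

**Step 6: Shared cells are publicly separated.** Suppose two shared cells $\lambda\ne\mu$ lie in the same leaf of $D_3$. Then $z^\lambda$ and $z^\mu$ are distinct solutions. Since $\phi$ is unambiguous, they differ in a public variable.

Query this variable at that leaf of $D_3$. By (1), both new leaves contain live cells of the successors. So $\Phi$ increases, contradicting Step 3.

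**Step 7: The families meet.** Each leaf of $D_3$ thus contains at most one shared cell. Apply R3 to $g$ at every leaf whose shared cell has different bits in $g$ and $g'$. The result lies in $\mathcal H$ and agrees with $g'$ on all shared cells.

The union of these two tables is a table with fewer than $2k$ live cells, and it extends both. By R1 it belongs to $\mathcal H\cap\mathcal H'$, a contradiction. ∎

*Proof of Lemma 4.* Consider a rule whose head $g$ is defined at $z$. For R1–R3, the target is also defined at $z$. In the case of R2, this holds because $z$ satisfies every clause. For R4, at most one target is undefined at $z$, because the cells are disjoint. In all cases, each target defined at $z$ has value $g(z)\oplus\sigma(c)$ there.

An honest vertex in a rule block therefore has at most $F$ malicious neighbors. An honest port has at most one, and other honest vertices have none. No padding vertex is malicious, so $|M_z|\le n_0\le\sqrt n$. Moreover,
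$$g_u(z)\oplus g_v(z)=\sigma_{uv}\quad\text{for every edge }uv\text{ with both ends honest}. \tag{2}$$

Map each honest agent $v$ to $\iota(v)=(v,b\oplus g_v(z))$. This preserves inputs. By (2), it also preserves edges between honest agents. So every edge of $\tilde G_c$ that leaves the image of $\iota$ ends at a copy of a malicious agent.

The attacker simulates all vertices of $\tilde G_c$ outside this image. When an honest $v$ sends a message to a malicious $w$, the attacker delivers it to the copy of $w$ adjacent to $\iota(v)$. In turn, $w$ sends $v$ whatever that copy sends to $\iota(v)$. By induction on the rounds, the real and simulated agents together perform a cover run.

It remains to check that the attack is non-equivocating. A malicious port has at most one honest neighbor. For R2–R4, if the head is undefined at $z$ then so are all targets, and a malicious vertex in the rule block has no honest neighbor. For R1, all targets are the same table. The images of the honest neighbors of a vertex in the rule block are then adjacent to the same copy of it. No other malicious vertex has an honest neighbor. ∎

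### D. Proofs from Section VI

*Proof of Theorem 2.* Put $k=\max\{r,2\}$ and $F=1$. Take $w_1,\dots,w_k$ from Lemma 7 with $m=2k$, and put $W=w_1+2k$. As in Corollary 1, it suffices to find the solution of a formula $\phi$ that has exactly one solution $z^*$, no public variables, and $\nu\ge W$.

We use a different rule system. The tables are all total Boolean functions that depend on at most $W$ variables. The rules are as follows.

- **N1.** $g\to1\oplus g$ with sign 1.
- **N2.** $g\to g'$ with sign 0, whenever some clause is false at every point where $g$ and $g'$ differ.
- **N3.** Head $g$ and targets $g_1,\dots,g_k$ with sign 0, whenever the sets $\{z:g_i(z)\ne g(z)\}$ are pairwise disjoint.

Since $k$ and $W$ are constants, this system can be constructed in polynomial time. Build its network, with $n_0$ vertices, and lengthen the chain $S$ of the zero function until $n=n_0^2$. Choose $t_j$ in the first block of the chain of the function $y_j$.

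**The attack.** In each rule, at most one index $i$ has $g_i(z^*)\ne g(z^*)\oplus\sigma$. Let $M$ consist of the ports assigned to such indices. A vertex in a rule block has at most one neighbor in $M$. By the spacing of the used blocks, so does every other vertex.

Identity (2) holds, every $t_j$ is honest, and at most $\sqrt n$ agents are faulty or outside $S$. The simulation in Lemma 4 and the decoding argument of Theorem 1 therefore apply, except that the attack may equivocate.

**Robustness.** By Lemma 2, it remains to exclude disjoint nonempty closed families $\mathcal H$ and $\mathcal H'$.

Choose $g\in\mathcal H$ with a decision tree that has as few leaves as possible. This tree queries only variables on which $g$ depends. Deleting a leaf, and replacing its parent by its sibling, changes the function only on that leaf. If there were at least $k$ leaves, N3 would give a member of $\mathcal H$ with a smaller tree. So $g$ depends on fewer than $k$ variables.

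Choose $g'\in\mathcal H'$ in the same way. By N1, we may assume $g(z^*)=g'(z^*)$. The set $\Delta=\{z:g(z)\ne g'(z)\}$ then contains no solution. Membership in $\Delta$ depends on a set $X$ of fewer than $2k$ variables.

For each set $U$ of at most $w_1$ variables, regard $\Delta$ as a set of assignments to $U\cup X$. Choose a minimal subset $B_U\subseteq\Delta$ such that $g\oplus\mathbf 1_{B_U}\in\mathcal H'$. It has three properties.

- It is nonempty, because $g\notin\mathcal H'$.
- It has fewer than $k$ members, by N3.
- Its members satisfy every clause whose variables lie in $U\cup X$, by N2.

Now regard each $B_U$ as a subset of $\{0,1\}^\nu$. No $k$ of these sets are pairwise disjoint. Otherwise N3, applied at $g$, would put some $g\oplus\mathbf 1_{B_U}$ in $\mathcal H$.

The restrictions of the lists $B_U$ to $U$ therefore satisfy the hypothesis of Lemma 7. Let $z$ be the assignment it provides. Taking $Y$ to contain the variables of a clause shows that $z$ satisfies that clause. Taking $Y\supseteq X$ shows that $z\in\Delta$. So $\Delta$ contains a solution, a contradiction. ∎
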